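\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\cK}{\mathcal K}
\newcommand{\IC}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname*{Res}}

\title{Arnoldi algorithms with ordinary orthogonalization:\\
spurious Ritz values, pruning, and the price of the inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Arnoldi method, in exact arithmetic, without any assumption on the numerical range. Let $E$ be the $\epsilon$-pseudospectrum of a matrix, with its holes filled. For every starting vector and at every step $m$, the values of the Green function of $E$ at the Ritz values sum to at most $\log(\capa(E)/\epsilon)$. On compact sets outside $E$, and away from these few Ritz values, the Galerkin residual is within a factor independent of $m$ of the GMRES residual. For functions holomorphic near $E$, pruning the outlying Ritz values then gives convergence at the rate of best polynomial approximation on $E$.

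For linear differential algebraic equations of any index, with a resolvent bound on a known sector of half-angle greater than $\pi/2$, a pruned shift-and-invert method converges geometrically when the shift $\gamma$ is a suitable multiple of $h/m$, where $h$ is the time step. The constants depend only on that bound. For passive networks with sectorial quality factor $Q\ge1$, whose storage matrix has condition number $K^2$ on its range, this convergence sets in after $O(Q^2\log(2KQ))$ steps in the Euclidean inner product and after $O(Q\log(2Q))$ steps in the energy inner product. For large $K$ and $Q$ and $h/m\le\gamma\le h$, examples show that the pruned Euclidean method can still fail at a step of order $Q^2\log K$.
\end{abstract}

\section{Introduction}

The power delivery network (PDN) of an integrated circuit is modeled by a very large number of resistors, capacitors and inductors, whose values range over many orders of magnitude. Its transient response solves the stiff differential algebraic equation (DAE)
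\begin{equation}\label{sys}
C\frac{dx}{dt}+Gx=u(t),\qquad x(0)=x_0,
\end{equation}
with constant $N\times N$ matrices $C$ and $G$. For a passive network these matrices are real and
\begin{equation}\label{passive}
C=C^\top\succeq0,\qquad G+G^\top\succeq0 .
\end{equation}
We use \eqref{passive} only in section~\ref{sec:RLC}. Exponential integrators take long steps in \eqref{sys} by applying the Arnoldi process to the shift-and-invert matrix $(C+\gamma G)^{-1}C$ \cite{MN04,EH06}.

The standard a priori bounds for the Arnoldi approximation of a matrix function require the function to be analytic on the numerical range \cite{Saa92,HL97,BR09}. Recent rates for the shift-and-invert exponential likewise use a sector that contains the numerical range \cite{XZ26}. See \cite{BFG26} for a survey of the field. The numerical range enters because it encloses the Ritz values. The spectrum alone places no restriction on them \cite{DM12}. Embree \cite{Emb19} asked how many unstable Ritz values a stable system can produce, and gave bounds in terms of the eigenvalues of the Hermitian part. These bounds can grow with $N$. Known remedies for instability include implicit restarts \cite{GSV96} and inner products obtained from a large Lyapunov equation \cite{Pul17}.

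In a PDN the Euclidean numerical range can contain the singularity of the function to be computed. Chen, Cheng and Wang \cite{CCW20} showed that \emph{structured orthogonalization}, in the semi-inner product given by $C$, restores a usable numerical range, and they proved convergence for that method. Their experiments also include the ordinary Arnoldi method followed by \emph{pruning} of spurious Ritz values, which their analysis does not cover. This leads to three questions. How many spurious Ritz values can there be? Does the approximation converge once they are discarded? If it does, what is gained by structured orthogonalization?

Our main results are the following.
\begin{enumerate}
\item The number of Ritz values at a given Green level outside the filled $\epsilon$-pseudospectrum $E$ is $O(\log(\capa(E)/\epsilon))$, independently of the step, the dimension and the starting vector. Outside $E$ these Ritz values are the only obstruction to quasi-optimality of the Galerkin residual (Theorem~\ref{thm:main}). Under \eqref{passive} we obtain a sharp description of the possible sets of unstable Ritz values (Proposition~\ref{prop:count}).
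\item For any matrix and any function holomorphic near $E$, the pruned approximation satisfies, at every step, an error bound in terms of shifted GMRES residuals. It attains the Bernstein--Walsh rate of $E$ up to a power of the step number (Theorem~\ref{thm:f}, Corollary~\ref{cor:BW}). The set $E$ need not be convex or connected.
\item For DAEs of any index with a resolvent bound on a known sector of half-angle greater than $\pi/2$, a pruned shift-and-invert method converges uniformly in the stiffness, in any inner product in which the bound holds (Theorem~\ref{thm:phi}).
\item For passive networks with sectorial quality factor $Q$, with $C$ of condition number $K^2$ on its range, the pruned ordinary method reaches the same error bound as the structured one, but later. For $K\ge Q$ and $Q$ large, the worst-case delay has exact order $Q^2\log K$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
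\end{enumerate}

The closest earlier results come from orthogonal polynomials. For normal operators, the boundedness of the number of outlying Ritz values is Widom's lemma \cite{Wid67}. For complex Jacobi matrices, Beckermann \cite{Bec99} bounded the number of spurious Pad\'e poles and proved convergence in capacity. Diagonal entries of the resolvent, which we use below, are a classical tool there. Counting eigenvalues of finite rank perturbations by Jensen's formula is also well established \cite{Nev03,DHHK15}. Knizhnerman \cite{Kni92,Kni99} studied how the Arnoldi method adapts to the spectrum. For one linear system, the Galerkin residual is known to be nearly optimal at \emph{some} step $j\le m$ \cite{CG96,CM24}. That step depends on the shift, whereas a contour integral needs a single step that is good for all shifts on the contour. Theorem~\ref{thm:main} provides such an estimate at every step.

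Sections~\ref{sec:sol} and~\ref{sec:Krylov} give the solution formula and the pruned algorithm. Section~\ref{sec:error} contains the general error analysis, and section~\ref{sec:RLC} compares the two orthogonalizations on passive networks. Two longer proofs are in the appendix. All statements concern exact arithmetic. The numerical constants are not optimized, and no experiments are reported.

\subsection{Solutions of singular and nonsingular systems}\label{sec:sol}

Fix $\gamma>0$ with $C+\gamma G$ nonsingular, and put
\begin{equation}\label{SX}
S=(C+\gamma G)^{-1}C,\qquad X(s)=\bigl(I-(1-\gamma s)S\bigr)^{-1}.
\end{equation}
Then $(sC+G)^{-1}=\gamma X(s)(C+\gamma G)^{-1}$. For a time step $h>0$ define
\begin{equation}\label{Fl}
F_l\,b=\sum_{s\in\IC}\Res_{s}\ \gamma e^{sh}s^{-l}X(s)b,\qquad l=0,1,2 .
\end{equation}
If $u(t)=u_0+tu_1$ and $x_0$ is consistent, the Laplace transform gives
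\[
x(h)=F_0Sx_0+F_1(C+\gamma G)^{-1}u_0+F_2(C+\gamma G)^{-1}u_1 .
\]
This formula holds for any index and includes the algebraic variables. If $C$ is nonsingular, then $F_lSv=h^l\varphi_l(-hC^{-1}G)v$, where $\varphi_l(z)=\sum_{k\ge0}z^k/(k+l)!$.

\subsection{Krylov subspace approximation}\label{sec:Krylov}

Fix any inner product, linear in its first argument. Norms and adjoints refer to it. The Arnoldi process started from $v\ne0$ produces an orthonormal basis $W_m=[w_1,\dots,w_m]$ of
\[
\cK_m=\operatorname{span}\{v,Sv,\dots,S^{m-1}v\}
\]
and the Hessenberg matrix $H_m=W_m^*SW_m$. Its eigenvalues $\theta_1,\dots,\theta_m$, listed with multiplicity, are the Ritz values. If $\cK_m$ is invariant, they are eigenvalues of $S$ and all approximations below are exact. We therefore assume that $w_{m+1}$ exists. Then $w_{m+1}=p_m(S)v$, where $p_m$ is a nonzero multiple of $\prod_j(z-\theta_j)$.

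\begin{prop}\label{prop:res}
Let $b=q(S)v$ with $\deg q<m$, and let $z$ not be a Ritz value. Then
\begin{equation}\label{res}
b-(zI-S)W_m(zI-H_m)^{-1}W_m^*b=\frac{q(z)}{p_m(z)}\,w_{m+1}.
\end{equation}
\end{prop}
\begin{proof}
The polynomial $q(\lambda)-q(z)p_m(\lambda)/p_m(z)$ vanishes at $\lambda=z$, so it equals $(z-\lambda)k(\lambda)$ with $\deg k<m$. The residual of $k(S)v\in\cK_m$ is the right side of \eqref{res}, which is orthogonal to $\cK_m$. Hence $k(S)v$ is the Galerkin solution.
\end{proof}

We compare this Galerkin residual with the GMRES residual
\[
\varrho_m(z)=\min_{y\in\cK_m}\|b-(zI-S)y\| .
\]

\begin{definition}[Pruning]
Let $D$ be an open set that contains the spectrum of $S$ and has no Ritz value on its boundary. For $f$ holomorphic in $D$, let $f_D=f$ in $D$ and $f_D=0$ elsewhere. The \emph{pruned approximation} of $f(S)b$ is $W_mf_D(H_m)W_m^*b$.
\end{definition}

\subsubsection{Shift-and-invert methods}

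In \eqref{Fl} we replace $X(s)$ by
\[
X_m(s)=W_m\bigl(I-(1-\gamma s)H_m\bigr)^{-1}W_m^* .
\]
Its poles are $s_j=(1-\theta_j^{-1})/\gamma$ for $\theta_j\neq0$. Suppose that $X$ is known to have no pole in the sector
\[
\Sigma=\{s\ne0:\ |\arg s|<\pi/2+\beta\},\qquad 0<\beta\le\pi/4 .
\]
With $\alpha=\pi/(\pi+2\beta)\in[2/3,1)$, the map $\zeta=(\gamma s)^\alpha$ takes $\Sigma$ onto the right half plane.

\begin{alg}[Shift-and-invert Arnoldi with pruning]\label{alg}
The input is $S,\gamma,h,\beta,l$, a step number $m\ge2$, a vector $v$, and $b\in\{v,Sv\}$.
\begin{enumerate}
\item Perform $m$ Arnoldi steps from $v$.
\item For each pole $s_j\in\Sigma$ compute
\[
\zeta_j=(\gamma s_j)^\alpha,\qquad g_j=\log\left|\frac{1+\zeta_j}{1-\zeta_j}\right|,\qquad \tau_j=\frac{\re\zeta_j}{|1+\zeta_j|}.
\]
\item Choose $\tau\in[\beta/40,\beta/20]$ to minimize $\sum_jg_j\log\coth\bigl(\tfrac14|\log(\tau/\tau_j)|\bigr)$.
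\item Return $x_m$, the sum of the residues of $\gamma e^{sh}s^{-l}X_m(s)b$, omitting those at the poles $s_j\in\Sigma$ with $\tau_j>\tau$.
\end{enumerate}
\end{alg}

Step 3 keeps the cut away from clusters of Ritz values. The rule differs from discarding all unstable poles. It retains slowly growing modes near $s=0$, and it discards fast modes whose damping is well below what the system allows.

\section{Error analysis}\label{sec:error}

In sections~\ref{sec:maj}--\ref{sec:lin}, $S$ may be any matrix, or any bounded operator on a Hilbert space. Write $R(z)=(zI-S)^{-1}$.

\subsection{Resolvent majorants}\label{sec:maj}

Let $\Omega$ be a domain of the extended plane that contains $\infty$, avoids the spectrum of $S$, and has a Green function $g(z,\theta)$. Put $g(z)=g(z,\infty)$. Let $\kappa(z)$ be the Harnack constant, that is, the least number such that $U(z)\le\kappa(z)U(\infty)$ for all positive harmonic functions $U$ on $\Omega$. It is bounded on compact sets, and it equals $\coth(g(z)/2)$ if $\Omega$ is simply connected. We use two standard facts; see \cite{Ran95}.
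\begin{itemize}
\item[(P1)] If $V\le0$ is subharmonic on $\Omega$, $k\ge0$, and $V+kg(\cdot,\theta)$ is bounded above near $\theta$, then $V+kg(\cdot,\theta)$ is subharmonic and nonpositive on $\Omega$.
\item[(P2)] If $V\not\equiv-\infty$ is subharmonic, $U\not\equiv+\infty$ is superharmonic and $V\le U$ on $\Omega$, then a harmonic function lies between $V$ and $U$.
\end{itemize}

\begin{definition}
A positive function $\mu$ on $\Omega\setminus\{\infty\}$ is a \emph{majorant of size $L$} if $\log\mu$ is harmonic, $\|R(z)\|\le\mu(z)$, and $|z|\mu(z)\to e^L$ as $z\to\infty$.
\end{definition}

The basic example is the following. Let $E$ be a finite union of compact connected sets, none a single point, with connected complement $\Omega$. Assume that $E$ contains the spectrum and
\begin{equation}\label{assE}
\|R(z)\|\le M\qquad\text{for } z\in\IC\setminus E .
\end{equation}
The filled $\epsilon$-pseudospectrum of a matrix is such a set, with $M=1/\epsilon$. Apply (P1) to $\log(\|R\|/M)$ at $\infty$, and recall that $g(z)=\log(|z|/\capa(E))+o(1)$, where $\capa$ is the logarithmic capacity. This gives the majorant
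\begin{equation}\label{muE}
\mu=Me^{-g},\qquad L=\log\bigl(M\capa(E)\bigr).
\end{equation}

\begin{rem}\label{rem:K}
If two norms satisfy $\|x\|'\le\|x\|\le K\|x\|'$, a majorant for one, multiplied by $K$, is a majorant for the other. A change of inner product can enlarge the numerical range by a factor of order $K$, but it adds only $\log K$ to $L$.
\end{rem}

\subsection{Spurious Ritz values and residual bounds}

We call the Ritz values in $\Omega$ \emph{spurious}.

\begin{thm}\label{thm:main}
Suppose that $S$ has a majorant of size $L$ on $\Omega$. Then, for every $v$ and every $m$,
\begin{equation}\label{sum}
\sum_{\theta_j\in\Omega}g(\theta_j)\le L .
\end{equation}
Define
\begin{equation}\label{Phi}
\Phi(z)=\kappa(z)\Bigl(L-\sum_{\theta_j\in\Omega}g(\theta_j)\Bigr)+\sum_{\theta_j\in\Omega}g(z,\theta_j).
\end{equation}
For every nonzero polynomial $q$ of degree at most $m$ and every finite $z\in\Omega$ that is not a Ritz value,
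\begin{equation}\label{key}
\left|\frac{q(z)}{p_m(z)}\right|\le\|q(S)v\|\,\exp\bigl(\Phi(z)-(m-\deg q)\,g(z)\bigr).
\end{equation}
In particular, for every $b\in\cK_m$ the Galerkin residual \eqref{res} has norm at most $e^{\Phi(z)}\varrho_m(z)$.
\end{thm}

\begin{proof}
For $\deg q\le m$ put $d_q(z)=\langle R(z)q(S)v,w_{m+1}\rangle$. The vector $R(z)(q(z)I-q(S))v$ lies in $\cK_m$, so it is orthogonal to $w_{m+1}$. Hence $d_q=q\,d_1$. In particular, the function
\[
d(z):=\langle R(z)w_{m+1},w_{m+1}\rangle=p_m(z)d_1(z)
\]
vanishes at each spurious Ritz value to at least its multiplicity, and
\begin{equation}\label{ratio}
q/p_m=d_q/d .
\end{equation}
Moreover $|d|\le\mu$, and $z\,d(z)\to1$ as $z\to\infty$. Thus $\log(|d|/\mu)$ is subharmonic and nonpositive on $\Omega$, with value $-L$ at $\infty$. Repeated use of (P1) shows that
\[
U=\log\frac{\mu}{|d|}-\sum_{\theta_j\in\Omega}g(\cdot,\theta_j)
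\]
is superharmonic and nonnegative. The inequality $U(\infty)\ge0$ is \eqref{sum}.

Next normalize $\|q(S)v\|=1$ and put $k=m-\deg q$. Then $|d_q|\le\mu$, and $|d_q|/\mu=O(|z|^{-k})$ at $\infty$ by \eqref{ratio}. So (P1) gives $|d_q|\le\mu e^{-kg}$. Consider
\[
V=\log|q/p_m|+kg-\sum_{\theta_j\in\Omega}g(\cdot,\theta_j).
\]
The poles at the $\theta_j$ and the singularity at $\infty$ cancel, so $V$ is subharmonic on $\Omega$. By \eqref{ratio} and the bound on $d_q$ we have $V\le U$. By (P2) there is a harmonic function $U_0$ with $\max(V,0)\le U_0\le U$. Therefore
\[
V(z)\le U_0(z)\le\kappa(z)U_0(\infty)\le\kappa(z)U(\infty),
\]
which is \eqref{key}.

Finally, let $b=q(S)v\in\cK_m$ and $y\in\cK_m$. Then $b-(zI-S)y=\widetilde q(S)v$ with $\deg\widetilde q\le m$ and $\widetilde q(z)=q(z)$. Apply \eqref{key} to $\widetilde q$ and minimize over $y$.
\end{proof}

\begin{cor}
Under \eqref{assE}, for every $\sigma>0$ and at every step, at most $\sigma^{-1}\log(M\capa(E))$ Ritz values satisfy $g(\theta_j)\ge\sigma$.
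\end{cor}

\subsection{Linear convergence}\label{sec:lin}

\begin{thm}\label{thm:f}
Assume \eqref{assE}, and let $L=\log(M\capa(E))$. Let $Y\subset\IC\setminus E$ be compact, and put $r=\frac12\dist(Y,E)$. There is a constant $a$, depending only on $E$ and $Y$, such that the following hold for all $v$ and $m$.
\begin{enumerate}
\item[(i)] At most $aL$ Ritz values lie within distance $r$ of $Y$.
\item[(ii)] Let $D\supset E$ be a bounded open set whose boundary $\Gamma\subset Y$ is piecewise smooth and contains no Ritz value. Put
\[
\Delta=\max_{z\in\Gamma}\prod_{|\theta_j-z|<r}\frac{r}{|\theta_j-z|}.
\]
Then, for $f$ holomorphic near $\overline D$ and $b\in\cK_m$,
\begin{equation}\label{fbound}
\|f(S)b-W_mf_D(H_m)W_m^*b\|\le\frac{Me^{aL}\Delta}{2\pi}\int_\Gamma|f(z)|\,\varrho_m(z)\,|dz| .
\end{equation}
For $b=v$ the bound also holds with $e^{-mg(z)}\|v\|$ in place of $\varrho_m(z)$.
\end{enumerate}
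\end{thm}

\begin{proof}
Let $g_0>0$ be the minimum of $g$ on the closed $r$-neighborhood of $Y$. Let $r_1$ be the largest distance between a point of $Y$ and a point of $E$. Take
\[
a=\max\Bigl\{\frac1{g_0},\ 1+\frac{\log(r_1/r)}{g_0},\ \sup_Y\kappa\Bigr\}.
\]
Part (i) follows from \eqref{sum}.

Fix $z\in Y$. The function $\theta\mapsto g(z,\theta)+\log|z-\theta|-g(\theta)$ is harmonic on $\Omega$, including at $z$ and $\infty$. Its boundary values are at most $\log r_1$. Hence, for $|\theta-z|\le r$,
\[
g(z,\theta)\le a\,g(\theta)+\log\frac r{|z-\theta|}.
\]
In particular $g(z,\theta)\le a\,g(\theta)$ on the circle $|\theta-z|=r$. By the maximum principle the same holds for all $\theta\in\Omega$ outside this circle. Substitution in \eqref{Phi} gives $e^{\Phi}\le e^{aL}\Delta$ on $\Gamma$.

Write $b=q(S)v$. By Cauchy's formula and Proposition~\ref{prop:res},
\[
f(S)b-W_mf_D(H_m)W_m^*b=\frac1{2\pi i}\int_\Gamma f(z)\frac{q(z)}{p_m(z)}R(z)w_{m+1}\,dz .
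\]
Both forms of (ii) now follow from Theorem~\ref{thm:main}.
\end{proof}

By (i), the product $\Delta$ has a bounded number of factors, so a small displacement of $\Gamma$ controls it.

\begin{cor}\label{cor:BW}
Assume \eqref{assE}. Let $\sigma>0$ and let $f$ be holomorphic near $E_\sigma=E\cup\{g\le\sigma\}$. For $m\ge2$, let $\tau$ be the midpoint of a widest gap that the numbers $g(\theta_j)$ leave in $[\sigma-\sigma/m,\sigma]$, and let $D=E\cup\{g<\tau\}$. Then
\[
\|f(S)v-W_mf_D(H_m)W_m^*v\|\le c\,m^{aL}e^{-m\sigma}\,\|v\|\max_{E_\sigma}|f| ,
\]
where $a$ depends only on $E,\sigma$, and $c$ only on $E,\sigma,M$.
\end{cor}

\begin{proof}
Take $Y=\{\sigma/2\le g\le\sigma\}$ in Theorem~\ref{thm:f}. By (i), $|\tau-g(\theta_j)|\ge\sigma/(2m(aL+1))$ for every spurious $\theta_j$. The gradient of $g$ is bounded on the $r$-neighborhood of $Y$, so $\Delta\le(cm)^{aL}$. The level curves of $g$ in $Y$ have bounded length, and $e^{-m\tau}\le e^\sigma e^{-m\sigma}$. Apply (ii).
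\end{proof}

By the Bernstein--Walsh theorem \cite{Ran95}, the infimum of $e^{-\sigma}$ over the admissible $\sigma$ is the rate of best uniform polynomial approximation of $f$ on $E$.

\begin{rem}
If $D$ contains all Ritz values, nothing is pruned and \eqref{fbound} is a bound for the usual Arnoldi approximation. Since $E$ may be disconnected, the sign function and spectral projectors are covered. A rational Krylov subspace is a polynomial Krylov subspace with a different starting vector. Thus \eqref{sum} and \eqref{fbound} also hold for the compression of $S$ to a rational Krylov subspace containing $b$, with any poles outside the spectrum.
\end{rem}

\subsection{Upper bounds for $\varphi_l$ functions}

We return to \eqref{SX}. For a stiff system, the spectrum of $S$ comes arbitrarily close to the essential singularity of $\exp((h/\gamma)(1-1/z))$ at $z=0$. Theorem~\ref{thm:f} then gives no uniform bound, and the contour has to pass through the singularity. We assume that $X(s)$ exists on $\Sigma$ and that, for some $M\ge1$ and $\nu\ge0$,
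\begin{equation}\label{assS}
\|\gamma sX(s)S\|\le M(1+h|s|)^\nu,\qquad s\in\Sigma .
\end{equation}
The left side equals $\|s(sC+G)^{-1}C\|$, so it does not depend on $\gamma$. For $C=I$ and $\nu=0$, this is the resolvent condition of a bounded analytic semigroup. Every regular pencil of index $k$ whose finite poles lie in the open left half plane satisfies \eqref{assS} for some $\beta$ and $M$, with $\nu=\max(k-1,0)$.

\begin{thm}\label{thm:phi}
Let $S$ be a matrix satisfying \eqref{assS}, and let $\delta=h/\gamma\ge1$. For $l=0,1,2$ and every $m\ge2$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{phibound}
\|F_l\,b-x_m\|\le c_0\,\gamma^l\exp\Bigl(-\frac{\beta\sqrt{\delta m}}{40}\Bigr)\|b\|,
\end{equation}
where $c_0$ depends only on $M,\beta,\nu,\delta$. There is a constant $c_\nu$, depending only on $\nu$, such that one can take $c_0=1$ whenever
\begin{equation}\label{window}
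c_\nu\beta^{-2}\log(2M/\beta)\le\delta\le m/1600 .
\end{equation}
\end{thm}

The proof is in the appendix. A fixed ratio $h/\gamma\ge1$ gives at least root-exponential convergence. The choice $\delta=m/1600$ gives the geometric bound $\gamma^le^{-\beta m/1600}\|b\|$ once \eqref{window} holds. The algorithm needs $\beta$, but it does not use $M$ or $\nu$.

\section{RLC networks}\label{sec:RLC}

Assume \eqref{passive}, with $C+\gamma G$ nonsingular. Let $P_C$ be the orthogonal projector onto the range of $C$. As in \cite{CCW20}, we remove the null space of $C$: in this section $S$ is the restriction of $P_C(C+\gamma G)^{-1}C$ to the range of $C$. With this $S$, formula \eqref{Fl} yields the component of the solution in that range. Let $K^2$ be the ratio of the largest to the smallest nonzero eigenvalue of $C$.

The \emph{ordinary} method uses the Euclidean inner product. The \emph{structured} method uses $\langle x,y\rangle_C=y^*Cx$. Since $C(x-y)=\gamma Gy$ for $y=(C+\gamma G)^{-1}Cx$,
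\begin{equation}\label{energy}
\langle(I-S)x,Sx\rangle_C=\gamma\,y^*Gy .
\end{equation}
The real part is nonnegative, so $2S-I$ is a contraction in the $C$-norm. A Ritz value $\theta_j$ gives an unstable pole exactly when $|2\theta_j-1|>1$.

\subsection{Stability problems of the ordinary method}

Our examples come from the following construction. They are matrix systems satisfying \eqref{passive}, and we do not prescribe a circuit topology.

\begin{prop}\label{prop:real}
Let $T$ be a real unreduced upper Hessenberg matrix of order $m+1$ with $\|T\|_2\le1$ and $I+T$ nonsingular. Put $A=\gamma^{-1}(I-T)(I+T)^{-1}$. Let $K\ge1$, and let $\psi$ be a real polynomial of degree $m$ such that $y=\psi(T)e_1$ satisfies
\[
\|y\|_2\le\tfrac12(K+K^{-1})\,|y_{m+1}| .
\]
Then there is a symmetric positive definite $P$ of condition number at most $K^2$ with the following property. The system
\[
C=P^{-1},\qquad G=P^{-1/2}AP^{-1/2},\qquad v=P^{1/2}e_1
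\]
satisfies \eqref{passive}, and at step $m$ of the ordinary method the numbers $2\theta_j-1$ are the zeros of $\psi$.
\end{prop}

\begin{proof}
We may assume $y_{m+1}>0$. Let $\omega$ be the angle between $y$ and $e_{m+1}$, and put $k=\tan(\pi/4+\omega/2)$. Then $\frac12(k+k^{-1})=\sec\omega$, so $k\le K$. In a plane containing $y$ and $e_{m+1}$, choose orthonormal coordinates in which their polar angles are $\pi/4-\omega/2$ and $\pi/4+\omega/2$. Let $P=\operatorname{diag}(k^{-1},k)$ on this plane and $P=I$ on its orthogonal complement. Then $Py$ is a multiple of $e_{m+1}$.

We have $A+A^\top\succeq0$ and $2S-I=P^{1/2}TP^{-1/2}$. The vector $\psi(2S-I)v=P^{1/2}y$ is orthogonal to $\cK_m=P^{1/2}\operatorname{span}\{e_1,\dots,e_m\}$. Hence $\psi(2z-1)$ is a multiple of $p_m(z)$.
\end{proof}

In these systems $\|f(2S-I)v\|_C=\|f(T)e_1\|_2$.

\begin{prop}\label{prop:count}
Under \eqref{passive}, the ordinary Ritz values satisfy, at every step,
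\begin{equation}\label{product}
\prod_{|2\theta_j-1|>1}|2\theta_j-1|\le\tfrac12(K+K^{-1}).
\end{equation}
Conversely, take a finite multiset in $\{|2\theta-1|>1\}$ that is closed under conjugation and satisfies \eqref{product} strictly. It is the multiset of unstable Ritz values, at some step, of a system \eqref{passive} with $C$ positive definite of condition number at most $K^2$.
\end{prop}

\begin{proof}
We use the classical device of reflecting zeros in the circle. Let $z_j=2\theta_j-1$ run over the unstable Ritz values, and put $B(z)=\prod_j(1-\bar z_jz)/(z-z_j)$. This is a finite Blaschke product. The function $B(2z-1)p_m(z)$ is a polynomial of degree $m$ whose leading coefficient is $B(\infty)$ times that of $p_m$. With $w=w_{m+1}$, it follows that $w^*B(2S-I)w=B(\infty)$. The inequalities of von Neumann and Kantorovich give
\[
\prod_j|z_j|\le\|B(2S-I)w\|_C\,(w^*C^{-1}w)^{1/2}\le(w^*Cw)^{1/2}(w^*C^{-1}w)^{1/2}\le\tfrac12(K+K^{-1}),
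\]
where $C$ is inverted on its range.

For the converse put $\psi_0=\prod_j(z-z_j)$. Let $\psi_n$, $n\ge1$, be the monic orthogonal polynomial of degree $n$ for the weight $|\psi_0|^2$ on the unit circle. It is real and its zeros lie in the open disk. By Szeg\H{o}'s theorem \cite{Sze75}, the $\ell^2$ norm of the coefficients of $\psi_0\psi_n$ tends to the geometric mean of $|\psi_0|$, which is $\prod_j|z_j|$. For large $n$, apply Proposition~\ref{prop:real} to $\psi=\psi_0\psi_n$ and the shift matrix $T=J$, where $Je_k=e_{k+1}$ for $k\le m$ and $Je_{m+1}=0$.
\end{proof}

In the remaining examples we use the function
\begin{equation}\label{fdef}
f(z)=\exp\Bigl(-\delta\,\frac{1-z}{1+z}\Bigr),\qquad\delta=h/\gamma ,
\end{equation}
for which $\exp(-hC^{-1}G)=f(2S-I)$. The unpruned Arnoldi approximation is $q(2S-I)v$, where $q$ has degree less than $m$ and interpolates $f$, with multiplicity, at the points $2\theta_j-1$ \cite{Saa92}.

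\begin{rem}[Pruning cannot be omitted]
Fix $m\ge2$ and $\delta>0$. Let $T$ be tridiagonal with zero diagonal and off-diagonal entries $1/2$. Then $\mathcal U_k(T)e_1=e_{k+1}$ for $k\le m$, where $\mathcal U_k$ is the Chebyshev polynomial of the second kind. For $z<-1$ put $\psi=\mathcal U_m+a\,\mathcal U_{m-1}$ with $a=-\mathcal U_m(z)/\mathcal U_{m-1}(z)$. As $z\uparrow-1$ we have $a\to(m+1)/m$, so Proposition~\ref{prop:real} applies with $K=5$. Since $q(z)=f(z)\to\infty$, also $\|q(T)e_1\|_2\to\infty$. Thus the unpruned error at any given step is unbounded, even among systems with $C,G$ symmetric positive definite and $K\le5$.
\end{rem}

\subsection{Networks with bounded quality factor}

We say that the network has \emph{sectorial quality factor} $Q\ge1$ if
\begin{equation}\label{assQ}
y^*Gy\in Z:=\{z:\ |\im z|\le Q\re z\}\qquad\text{for all }y\in\IC^N .
\end{equation}
This holds for some $Q$ whenever $G+G^\top$ is positive definite. Put $\beta=\frac12\arctan(1/Q)$, so that $\beta\ge\pi/(8Q)$.

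\begin{thm}\label{thm:upper}
Assume \eqref{passive} and \eqref{assQ}, and take $\gamma=1600h/m$. There is an absolute constant $c$ such that Algorithm~\ref{alg} satisfies
\[
\|F_l\,b-x_m\|\le\gamma^le^{-\beta m/1600}\|b\|,\qquad l=0,1,2,
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The method is ordinary, the norm is Euclidean, and $m\ge c\,Q^2\log(2KQ)$.
\item[(ii)] The method is structured, the norm is the $C$-norm, and $m\ge c\,Q\log(2Q)$. In this case nothing is pruned.
\end{enumerate}
\end{thm}

Part (ii) is a numerical range estimate of the known kind \cite{MN04,XZ26}. It is included for comparison.

\begin{proof}
Let $s\in\Sigma$ and $x=\gamma sSk+(I-S)k$. Take the $C$-inner product with $Sk$, and use \eqref{energy} together with $\dist(-s,Z)\ge|s|\sin\beta$. This gives
\[
\gamma|s|\sin\beta\,\|Sk\|_C\le\|x\|_C .
\]
If $x=0$, then $Sk=0$ and so $k=0$. Thus $X(s)$ exists, and \eqref{assS} holds in the $C$-norm with $\nu=0$ and $M=1/\sin\beta$. In the Euclidean norm it holds with $M=K/\sin\beta$. Theorem~\ref{thm:phi} gives (i).

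For (ii), let $H$ be the $C$-orthogonal compression of $S$ to $\cK_m$. For $k\in\cK_m$,
\[
\langle(I-H)k,Hk\rangle_C=\langle(I-S)k,Sk\rangle_C+\|Sk\|_C^2-\|Hk\|_C^2\in Z .
\]
So $H$ satisfies \eqref{assS} with the same constants as $S$, and $X_m$ has no pole in $\Sigma$. Both $\|X\|$ and $\|X_m\|$ are bounded by the function $\widetilde\mu$ in \eqref{mutilde}. The difference $(X-X_m)b$ vanishes to order at least $m-1$ at $s=1/\gamma$. By (P1), estimate \eqref{pointwise} holds with $2$ in place of $e^{\Phi}$. The term containing $L$ then drops out of \eqref{Bdef}, so $B\le\delta\beta$ with no condition on $L$. The last step of that proof now needs only $\delta\beta\ge1$ and $2I_0\le e^{\delta\beta}$. Both hold when $\delta\ge c\beta^{-1}\log(2/\beta)$.
\end{proof}

The larger threshold in (i) is necessary. The proof of the next theorem is in the appendix.

\begin{thm}\label{thm:lower}
There are positive absolute constants $c_1,c_2,K_0$ with the following property. Let $Q\ge1$, $K\ge K_0$, and
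\[
c_1\log K\le m\le c_2\,Q^2\log K,\qquad 1\le h/\gamma\le m .
\]
Then there are a vector $v$ and a system of order $m+1$ satisfying \eqref{passive} and \eqref{assQ}, with $G+G^\top$ positive definite and $C$ positive definite of condition number at most $K^2$, such that at step $m$ of the ordinary method:
\begin{enumerate}
\item[(i)] every pole $s_j$ lies in $-Z$, so Algorithm~\ref{alg} prunes nothing;
\item[(ii)] the approximation $x_m$ of $\exp(-hC^{-1}G)v$ satisfies
\[
\|\exp(-hC^{-1}G)v-x_m\|\ge\exp\Bigl(\tfrac1{20}\sqrt{m\log K}\Bigr)\|v\| ,
\]
both in the Euclidean norm and in the $C$-norm.
\end{enumerate}
\end{thm}

For $K\ge Q$ and $Q$ large, the threshold in Theorem~\ref{thm:upper}(i) is therefore sharp up to an absolute factor. In these examples every computed pole is at least as well damped as \eqref{assQ} requires. The failure thus persists for any pruning rule that retains the poles in $-Z$.

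\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:phi}}

\emph{The majorant.} Put $z=1/(1-\gamma s)$, and let $\Omega$ be the image of $\Sigma$. The point $z=\infty$ corresponds to $s=1/\gamma$ and to $\zeta=1$, and $X(s)=zR(z)$. We regard $g,\kappa,\Phi$ as functions of any of the variables $z,s,\zeta$. Write $\xi=|1+\zeta|$.

We have $X=I+(1-\gamma s)XS$, $1+h|s|\le\delta(1+\gamma|s|)$, and $1+\gamma|s|\le2\xi^{1/\alpha}$. So \eqref{assS} gives
\begin{equation}\label{mutilde}
\|X(s)\|\le\widetilde\mu(s):=4M(2\delta)^\nu\,\xi^{(\nu+1)/\alpha}|\zeta|^{-1/\alpha}.
\end{equation}
Hence $\mu=\widetilde\mu/|z|$ is a majorant of size
\begin{equation}\label{Lbound}
L=\log\widetilde\mu(1/\gamma)\le\log(12M)+\nu\log(6\delta).
\end{equation}
Since $b=q(S)v$ with $\deg q\le1$, Proposition~\ref{prop:res} and \eqref{key} yield
\begin{equation}\label{pointwise}
\|(X(s)-X_m(s))b\|\le\widetilde\mu\,e^{\Phi-(m-1)g}\,\|b\| .
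\end{equation}

\emph{The contour.} Let $\Gamma$ be the curve $\re\zeta=\tau\xi$, with $\tau$ from Algorithm~\ref{alg}. In the $\zeta$-plane it is a branch of a hyperbola, and on it
\begin{equation}\label{geom}
|\zeta|\ge\beta/40,\qquad\xi\ge\max(1,|\im\zeta|),\qquad|d\zeta|\le2\,|d\im\zeta| .
\end{equation}
Since $1-e^{-2g}=4\re\zeta/\xi^2$, on $\Gamma$ we also have
\begin{equation}\label{gk}
g\ge\frac{2\tau}{\xi}\ge\frac{\beta}{20\xi},\qquad
\kappa=\frac{(1+e^{-g})^2}{1-e^{-2g}}\le\frac\xi\tau\le\frac{40\xi}{\beta}.
\end{equation}
If $|\zeta|\ge1$, then $\xi\le2|\zeta|$ and $\cos(\arg\zeta)\le2\tau\le\beta/10$. Hence $|\arg\zeta|\ge\pi/2-\pi\beta/20$, so $|\arg s|\ge\pi/2+3\beta/4$ and
\begin{equation}\label{decay}
\gamma\re s\le-\tfrac12\beta|\zeta|^{1/\alpha}.
\end{equation}
If $|\zeta|\le1$, then $\xi\le2$ and $\gamma\re s\le\re\zeta\le\beta/10$. In both cases
\begin{equation}\label{decay2}
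h\re s\le\delta\beta-\delta\beta\xi/4 .
\end{equation}
In the $s$-plane, the origin, the poles of $X$ and the retained poles of $X_m$ lie to the left of $\Gamma$. The omitted poles lie to its right. Both ends of $\Gamma$ lie in $|\arg s|\ge\pi/2+3\beta/4$, so the contour can be closed to the left, and
\begin{equation}\label{errint}
F_l\,b-x_m=\frac{\gamma}{2\pi i}\int_\Gamma e^{sh}s^{-l}\bigl(X(s)-X_m(s)\bigr)b\,ds .
\end{equation}

\emph{The bound on $\Phi$.} Let $\mathrm d$ be the distance in the right half plane for the hyperbolic metric $|d\zeta|/\re\zeta$. Then
\[
g(\zeta,\omega)=\log\coth\tfrac12\mathrm d(\zeta,\omega),\qquad
1-e^{-2g(\zeta,\omega)}=\cosh^{-2}\tfrac12\mathrm d(\zeta,\omega),\qquad
\kappa(\zeta)=e^{\mathrm d(1,\zeta)} ,
\]
and $g(\zeta_j)$ is the number $g_j$ of Algorithm~\ref{alg}. By the triangle inequality,
\[
1-e^{-2g(\zeta,\zeta_j)}\le\kappa(\zeta)(1-e^{-2g_j})\le2\kappa(\zeta)g_j .
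\]
Since $t\le(1+t)(1-e^{-t})$ for $t\ge0$, we obtain $g(\zeta,\zeta_j)\le\kappa(\zeta)g_j(1+2g(\zeta,\zeta_j))$. Thus
\begin{equation}\label{Phi2}
\Phi(\zeta)\le\kappa(\zeta)\Bigl(L+2\sum_jg_j\,g(\zeta,\zeta_j)\Bigr).
\end{equation}
The gradient of $\log(\re\zeta/|1+\zeta|)$ has length at most $2/\re\zeta$. So, for $\zeta\in\Gamma$,
\[
|\log(\tau/\tau_j)|\le2\,\mathrm d(\zeta,\zeta_j),\qquad
g(\zeta,\zeta_j)\le\log\coth\bigl(\tfrac14|\log(\tau/\tau_j)|\bigr).
\]
The sum in \eqref{Phi2} is therefore at most the minimum found in step 3 of the algorithm. This minimum does not exceed the mean with respect to $\log\tau$, which ranges over an interval of length $\log2$. We have $\int_{\mathbb R}\log\coth(|t|/4)\,dt=\pi^2$, and $\sum_jg_j\le L$ by \eqref{sum}. The minimum is thus at most $\pi^2L/\log2$. In particular no pole lies on $\Gamma$, and \eqref{gk} gives
\begin{equation}\label{Phi3}
\Phi\le30L\kappa\le1200L\xi/\beta\qquad\text{on }\Gamma .
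\end{equation}

\emph{The integral.} Define
\begin{equation}\label{Bdef}
B=\sup_\Gamma\Bigl(h\re s+\frac{1200L\xi}{\beta}+\frac{\delta\beta\xi}{8}\Bigr).
\end{equation}
Because $1/\alpha>1$, \eqref{decay} and \eqref{decay2} bound $B$ in terms of $M,\beta,\nu,\delta$ alone. For $m\ge2$, the inequality of arithmetic and geometric means gives
\[
\frac{\delta\beta\xi}{16}+\frac{(m-1)\beta}{20\xi}\ge\frac{\beta\sqrt{\delta m}}{13}.
\]
Together with \eqref{gk} and \eqref{Phi3}, this shows that on $\Gamma$
\[
h\re s+\Phi-(m-1)g\le B-\frac{\beta\sqrt{\delta m}}{13}-\frac{\delta\beta\xi}{16}.
\]
Insert \eqref{pointwise} in \eqref{errint} and change the variable to $\zeta$:
\begin{equation}\label{final}
\|F_l\,b-x_m\|\le\gamma^lI_0\,e^{B-\beta\sqrt{\delta m}/13}\|b\|,\qquad
I_0=\frac{2M(2\delta)^\nu}{\pi\alpha}\int_\Gamma\frac{\xi^{(\nu+1)/\alpha}}{|\zeta|^{1+l/\alpha}}\,e^{-\delta\beta\xi/16}\,|d\zeta| .
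\end{equation}
By \eqref{geom}, $I_0$ is bounded in terms of $M,\beta,\nu,\delta$. This proves \eqref{phibound}.

Now assume \eqref{window} with $c_\nu$ large. By \eqref{Lbound}, $\delta\ge9600L/\beta^2$, so \eqref{decay2} gives $B\le\delta\beta$. Also $\delta\beta\ge1$, so \eqref{geom} gives $I_0\le c_\nu'M\delta^\nu\beta^{-4}\le e^{\delta\beta}$. Finally $\delta\le\sqrt{\delta m}/40$, and hence
\[
2\delta\beta-\frac{\beta\sqrt{\delta m}}{13}\le-\frac{\beta\sqrt{\delta m}}{40}.
\]
Thus \eqref{final} gives \eqref{phibound} with $c_0=1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We place a Ritz value of multiplicity about $\sqrt{m\log K}$ at a point where a high derivative of the function \eqref{fdef} is large. Below, $\asymp$ means equality up to absolute constant factors, and $c_3,c_4$ are positive absolute constants.

\emph{A polynomial with a prescribed zero.} The following polynomial comes from the extremal problem treated in \cite{LSV79}. For $d\ge2$ let $\lambda=\cos(\pi/(2d))$, let $\mathcal T_d$ be the Chebyshev polynomial of the first kind, and put
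\[
U(z)=z^{d/2}\,\mathcal T_d\bigl(\tfrac\lambda2(z^{1/2}+z^{-1/2})\bigr).
\]
This is a real polynomial of degree $d$ with leading coefficient $\lambda^d/2$. The zeros of $\mathcal T_d$ lie in $[-\lambda,\lambda]$, so those of $U$ lie on the unit circle. We have
\[
U(e^{it})=e^{idt/2}\cos(d\,\omega(t)),\qquad\cos\omega(t)=\lambda\cos(t/2),\qquad|\omega'(t)|\le\tfrac12 .
\]
Hence $|U'|\le d/2$ on the circle. Also $U'(1)=0$, since $\omega(0)=\pi/(2d)$ and $\omega'(0)=0$. Thus $V=2U'/(d\lambda^d)$ is real and monic of degree $d-1$, and
\[
V(1)=0,\qquad\max_{|z|=1}|V(z)|\le\lambda^{-d}\le e^{2/d}.
\]
By the Gauss--Lucas theorem its zeros lie in the closed unit disk.

\emph{A large Taylor coefficient.} Write $f(z)=\sum_kf_kz^k$ for the function \eqref{fdef}. We claim that
\begin{equation}\label{coef}
|f_k|\ge c_3/m\qquad\text{for some }k\in[4m,c_4m].
\end{equation}
The function $f$ is inner, so $\sum|f_k|^2=1$. Let $x\ge\delta\ge1$, $r=e^{-1/(2x)}$, and let $\mathcal P_r(t)=(1-r^2)/|1-re^{it}|^2$. Then $|f(-re^{it})|=e^{-\delta\mathcal P_r(t)}$, and $\mathcal P_r(t)\asymp x^{-1}/(x^{-2}+t^2)$ for $|t|\le\pi$. By Parseval's identity,
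\[
\Psi(x):=\sum_k|f_k|^2\min(1,k/x)\asymp\sum_k|f_k|^2(1-r^{2k})
=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(1-e^{-2\delta\mathcal P_r(t)}\bigr)dt\asymp\sqrt{\delta/x}.
\]
Take $x=4am$ with $a\ge1$. The terms with $k<4m$ contribute at most $\Psi(4m)/a$ to $\Psi(x)$. Those with $k>ax$ contribute at most $\Psi(ax)$. Both amounts are $O(a^{-1/2})\sqrt{\delta/x}$. For a large absolute constant $a$, the terms with $4m\le k\le4a^2m$ therefore contribute at least $\Psi(x)/2$. Since $\delta\ge1$, this proves \eqref{coef}.

\emph{The system.} Put
\[
\Lambda=\sqrt{m\log K},\qquad n=\lfloor\Lambda/8\rfloor,\qquad d=\lfloor m/(2n)\rfloor,\qquad\rho=e^{-1/Q}.
\]
For $c_1\ge1$ and $K_0$ large we have $2\le n\le m/8$ and $d\ge m/(4n)\ge2$. Let $\widetilde f(z)=f(\rho z)$, and let $\eta$ maximize $|\widetilde f^{(n-1)}|$ on the unit circle. Define
\[
\psi(z)=z^{m-2n(d-1)}\bigl(V(\bar\eta z)V(\eta z)\bigr)^n .
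\]
This polynomial is real and monic of degree $m$. Its zeros lie in the closed unit disk, and it vanishes at $\eta$ to order at least $n$. On the circle,
\[
|\psi|\le e^{4n/d}\le e^{16n^2/m}\le K^{1/4}\le K/2 .
\]
The coefficient vector $\psi(J)e_1$ therefore has last entry $1$ and norm at most $K/2$. Apply Proposition~\ref{prop:real} to $T=\rho J$ and the polynomial $\psi(z/\rho)$.

For $x=(I+T)y$ we have
\[
\gamma\,x^*Ax=\|y\|_2^2-\|Ty\|_2^2-2i\im(y^*Ty).
\]
Since $\|T\|_2=\rho<1$ and $2\rho/(1-\rho^2)=1/\sinh(1/Q)\le Q$, the matrix $G+G^\top$ is positive definite and \eqref{assQ} holds. The numbers $z_j=2\theta_j-1$ satisfy $|z_j|\le\rho$. The same computation for scalars shows that $-s_j=\gamma^{-1}(1-z_j)/(1+z_j)$ lies in $Z$. This proves (i).

\emph{The error.} Let $q$ be the polynomial of degree less than $m$ that interpolates $\widetilde f$ at the zeros of $\psi$, and let $\|q\|_2$ be the norm of its coefficient vector. Then $\|x_m\|_C=\|q\|_2$ and $\|v\|_C=1$. With $k$ from \eqref{coef}, Cauchy's estimate gives
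\[
m^{n-1}\sqrt m\,\|q\|_2\ge|q^{(n-1)}(\eta)|=|\widetilde f^{(n-1)}(\eta)|
\ge k(k-1)\cdots(k-n+2)\,|f_k|\rho^k\ge(3m)^{n-1}\frac{c_3}{m}\,e^{-c_4m/Q}.
\]
Thus
\[
\|x_m\|_C\ge c_3\,3^{n-1}m^{-3/2}e^{-c_4m/Q}.
\]
The hypotheses give $m/Q\le\sqrt{c_2}\,\Lambda$ and $\log m\le\sqrt m\le\Lambda/\sqrt{\log K_0}$. Since $(\log3)/8>1/10$, we obtain $\|x_m\|_C\ge e^{\Lambda/10}+1$ when $c_2$ is small and $K_0$ is large. The exact solution has $C$-norm at most $1$, so the error relative to $\|v\|_C$ is at least $e^{\Lambda/10}$. Passing to the Euclidean norm loses at most a factor $K$, and $K\le e^{\Lambda/20}$ when $c_1\ge400$. This proves (ii). \qed

\end{document}
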